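# STRONG QUASI INTERIOR DUALITY IN CONVEX SET-VALUED OPTIMIZATION: WHEN THE SEPARATION HYPOTHESIS CAN BE DROPPED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. Grad's strong duality theorem for qi-efficient solutions assumes that one point of the optimal set can be separated from the image of the problem. We determine when efficiency alone can replace this hypothesis. Consider convex problems with closed epigraph in Banach spaces, with closed ordering cones, a nonzero separable constraint space and Grad's constraint qualification. Strong duality holds at all qi-efficient solutions with compact value of all such problems if and only if compact subsets of the objective space have lower bounds and the constraint cone is sequentially normally compact. For such constraint cones and any objective cone with quasi interior points, we also identify the optimal sets at which strong duality always holds. For these sets, a necessary and sufficient condition for a compact multiplier is proved without any constraint qualification. A companion result in locally convex spaces contains Grad's theorem. We close with an application in $c_0$.

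2020 *Mathematics Subject Classification.* 90C46, 49N15, 90C48, 46B40.

*Key words and phrases.* Set criterion, quasi interior, strong duality, compact multiplier, geometric difference.

## 1. Introduction

Let $Y$ and $Z$ be locally convex spaces ordered by convex cones $K$ and $C$, and let $F:X\to\mathcal P(Y)$ and $G:X\to\mathcal P(Z)$ be set-valued functions. Solutions of the problem

$$(CP)\qquad \min F(x)\quad\text{subject to}\quad G(x)\cap(-C)\neq\emptyset$$

can be understood in two ways. The **vector criterion** asks for one point of $F(\bar x)$ that no feasible value improves. The **set criterion** compares the sets $F(x)$ as a whole.

A. Grad [7] built a duality theory for the set criterion in which improvement is measured by the quasi interior $\operatorname{qi}K$, so that $\operatorname{int}K$ may be empty. Its main result, [7, Theorem 5.7], gives strong duality at a feasible point $\bar x$ of a convex problem when

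$$0\in\operatorname{qi}(G(X)+C)\tag{1.1}$$

and

$$(\bar y,0)\notin\operatorname{qri}\big((F,G)(X)+K\times C\big)\quad\text{for some }\bar y\in F(\bar x).\tag{1.2}$$

Given (1.1), hypothesis (1.2) forces $\bar x$ to be a solution for the vector criterion, and even to solve a linear scalarization.

For cones with interior points, C. Schrage [13] showed that the multiplier rules of E. Hernández and L. Rodríguez-Marín [9] and of C. S. Lalitha and M. Dhingra [11] are likewise confined to the vector criterion. Optimality conditions for weak solutions in the set sense, again with $\operatorname{int}K\ne\emptyset$, are due to T. Amahroq and A. Oussarhan [1], L. Huerga, B. Jiménez and V. Novo [10], and G. Bouza, E. Quintana, C. Tammer and V. A. Tuan [5]. Other theories change the solution concept, as in A. H. Hamel and A. Löhne [8], or replace linear multipliers by convex processes, as in F. García-Castaño and M. Á. Melguizo-Padial [6]. Here we keep both the solution concept and the dual problem of [7].

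Section 2 collects the tools. Section 3 introduces qi-regular sets. Singletons are always qi-regular. For a closed cone in a Banach space, so are all compact sets, provided compact sets have lower bounds.

In Section 4 we first replace the point $\bar y$ in (1.2) by a qi-regular set (Theorem 4.4). We then turn to convex problems with closed epigraph in Banach spaces, where $Z^*$ contains a separating sequence. Theorem 4.5 characterizes the existence of a compact multiplier. The main result, Theorem 4.6, removes (1.2): if (1.1) holds and $C$ is sequentially normally compact, then strong duality holds at every qi-efficient solution with qi-regular value. The multiplier exists even when separation is impossible.

Section 5 shows that, for closed cones and separable $Z\neq\{0\}$, the assumptions on the value and on $C$ are necessary for such a theorem. Section 6 treats a problem in $c_0$ to which Theorem 4.6 applies although (1.2) fails.

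## 2. Preliminaries

All spaces are real. For a convex subset $M$ of a separated locally convex space $V$, put $\operatorname{cone}M:=\bigcup_{t\ge0}tM$. A point $v\in M$ belongs to the **quasi interior** $\operatorname{qi}M$ if $\operatorname{cl}\operatorname{cone}(M-v)=V$. It belongs to the **quasi-relative interior** $\operatorname{qri}M$ if this closed cone is a linear subspace. When $0\in M$, the Hahn–Banach theorem gives

$$0\in\operatorname{qi}M\iff\text{no }v^*\in V^*\setminus\{0\}\text{ is nonnegative on }M.\tag{2.1}$$

Let $K$ be a convex cone with dual cone $K^+$. We use freely that $\operatorname{qi}K+K=\operatorname{qi}K=t\operatorname{qi}K$ for $t>0$, that nonzero elements of $K^+$ are strictly positive on $\operatorname{qi}K$, and that $\operatorname{qi}K=\operatorname{int}K$ when $\operatorname{int}K\neq\emptyset$ (see [7, Section 2]).

The closed unit ball of a Banach space $V$ is $U_V$. Products carry the maximum norm, and $\sigma_M(v^*):=\sup_{v\in M}\langle v^*,v\rangle$.

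**Definition 2.1.** *Let $C$ be a convex cone in a Banach space $Z$.*

(a) *$C$ is **sequentially normally compact** (SNC) if every weak\* null sequence in $C^+$ is norm null.*

(b) *$Z$ is **countably separated** if some sequence in $Z^*$ separates the points of $Z$.*

For (a) and related notions see [12] and [3]. The cone $C$ is SNC if $\operatorname{int}C\ne\emptyset$ or $\dim Z<\infty$, and finite products of SNC cones are SNC. Separable Banach spaces and their duals are countably separated.

Part (a) of the next lemma, together with the series argument in its proof, is a form of the Robinson–Ursescu theorem (see [15, Chapter 1]).

**Lemma 2.2.** *Let $L:V_0\to V$ be a continuous linear operator between Banach spaces. Let $M\subseteq V_0$ be closed, bounded and convex with $0\in M$, and put $N:=L(M)$.*

(a) *If $\operatorname{cone}N=V$, then $0\in\operatorname{int}N$.*

(b) *If $0\in\operatorname{qi}N\setminus\operatorname{int}N$, then there is a weak\* null sequence $(g_n)$ in $V^*$ with $\|g_n\|=1$ and $\sigma_N(g_n)\to0$.*

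*Proof.* Suppose that $rU_V\subseteq\operatorname{cl}N$ for some $r>0$, and let $\|v\|\le r$. Choose $m_j\in M$ inductively so that
$$\Big\|v-\sum_{j=1}^n2^{1-j}Lm_j\Big\|\le2^{-n}r.$$
Then $v/2=L(\sum_j2^{-j}m_j)\in N$. Hence $0\in\operatorname{int}\operatorname{cl}N$ implies $0\in\operatorname{int}N$.

(a) The set $\operatorname{cl}N\cap(-\operatorname{cl}N)$ is closed, convex, symmetric and absorbing. By Baire's theorem it is a neighbourhood of $0$.

(b) There are points $v_n\notin\operatorname{cl}N$ with $v_n\to0$. Separation gives $g_n$ of norm one with $0\le\sigma_N(g_n)\le\|v_n\|$. Thus $\limsup_n\langle g_n,v\rangle\le0$ for $v\in\operatorname{cone}N$, and by density for all $v\in V$. Applying this to $\pm v$ shows that $(g_n)$ is weak\* null. □

## 3. Two classes of sets defined by means of the quasi interior

From now on we assume that

$$\begin{cases}Y\text{ is a separated locally convex space;}\\ K\subsetneq Y\text{ is a pointed convex cone with }\operatorname{qi}K\ne\emptyset.\end{cases}\tag{3.1}$$

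For nonempty $A,B\subseteq Y$ put
$$\widehat A:=\operatorname{cl}\operatorname{conv}(A+K),\qquad B\ominus A:=\{y\in Y:A+y\subseteq B\}.$$
The second set is the classical geometric difference. A point $b$ is a **lower bound** of $A$ if $A\subseteq b+K$. Upper bounds are defined symmetrically.

**Definition 3.1.** *A nonempty set $A\subseteq Y$ is called:*

(a) ***qi-stable*** *if $0\in\operatorname{qi}(B\ominus A)$ for every closed convex set $B$ with $B+K=B$ and $A\subseteq B+\operatorname{qi}K$;*

(b) ***qi-regular*** *if it is qi-stable and*
$$\lambda A+v\subseteq\widehat A\quad\text{for some }\lambda>1\text{ and }v\in Y.\tag{3.2}$$

**Proposition 3.2.** *A nonempty set with a lower bound satisfies (3.2). If $K$ is closed, a nonempty compact set satisfying (3.2) has a lower bound.*

*Proof.* If $A\subseteq b+K$, then $2a-b\in a+K$ for all $a\in A$, which gives (3.2).

Conversely, let $A$ be compact and satisfy (3.2). For $y^*\in K^+$ and $m:=\min_Ay^*$ we have $\lambda m+\langle y^*,v\rangle\ge m$. So every $y^*\in K^+$ is nonnegative on $A+v/(\lambda-1)$. By the bipolar theorem this set lies in $K$. □

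We shall need the following property, studied by A. W. Wickstead [14]:

$$(W)\qquad\text{every compact subset of }Y\text{ has a lower bound.}$$

It holds when $\operatorname{int}K\neq\emptyset$. It also holds in $c_0$, where the coordinatewise infimum of a nonempty compact set is a null sequence. It fails in $\ell^p$ for $1\le p<\infty$, as the set $\{0\}\cup\{-n^{-1/p}e_n:n\ge1\}$ shows.

**Proposition 3.3.** *A nonempty set $A\subseteq Y$ is qi-regular in each of the following cases:*

(a) *$A$ is a singleton;*

(b) *$A$ is compact and $\operatorname{int}K\ne\emptyset$;*

(c) *$A$ is finite, $Y$ is a Banach space, $K$ is closed and $K-K=Y$;*

(d) *$A$ is compact, $Y$ is a Banach space, $K$ is closed and $(W)$ holds;*

(e) *$A_0\subseteq A\subseteq\widehat{A_0}$ for some qi-regular set $A_0$.*

*Proof.* In cases (a)–(d) the set $A$ has a lower bound, so only stability needs proof. Let $B$ be as in Definition 3.1(a).

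(a) If $a=b+q$ with $b\in B$ and $q\in\operatorname{qi}K$, then $B-a\supseteq K-q$. Hence $\operatorname{cone}(B-a)$ is dense.

(b) The compact set $A$ lies in $\operatorname{int}B$, so $0\in\operatorname{int}(B\ominus A)$.

For (c) and (d), fix $w\in Y$. By (a), for each $a\in A$ the quotient
$$d(a+tw,B)/t=d\big(w,(B-a)/t\big)$$
decreases to $0$ as $t\downarrow0$. By Dini's theorem the convergence is uniform on $A$. It now suffices to find a constant $\Gamma$ such that, for every translate $A'$ of $A$ and every $\delta>0$,

$$\max_{a\in A'}d(a,B)<\delta\ \Longrightarrow\ A'+u\subseteq B\text{ for some }u\text{ with }\|u\|\le\Gamma\delta.\tag{3.3}$$

Indeed, given $\varepsilon>0$, apply (3.3) to $A'=A+tw$ and $\delta=\varepsilon t$ with $t$ small. This gives a point $w+u/t\in\operatorname{cone}(B\ominus A)$ within $\Gamma\varepsilon$ of $w$.

(c) Lemma 2.2(a), applied to $(K\cap U_Y)-(K\cap U_Y)$, gives $\gamma>0$ such that every $s\in Y$ has an upper bound in $K$ of norm at most $\gamma\|s\|$. For $a\in A'$ choose $s_a$ with $a+s_a\in B$ and $\|s_a\|<\delta$. Let $u$ be the sum of such upper bounds of the $s_a$. Then (3.3) holds with $\Gamma=\gamma|A|$.

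(d) There is $\gamma>0$ such that every finite subset of $U_Y$ has an upper bound of norm at most $\gamma$ (cf. [14]). Otherwise, take finite sets $S_n\subseteq U_Y$ with no upper bound of norm at most $n^2$. By $(W)$ and symmetry, the compact set $\{0\}\cup\bigcup_nn^{-1}S_n$ has an upper bound. Its norm would exceed every $n$, which is impossible.

Choose a finite $\delta/4$-net $S\subseteq A'$. For $a\in S$ choose $s_a$ with $a+s_a\in B$ and $\|s_a\|<\delta$. Let $u_1$ be an upper bound of these vectors with $\|u_1\|\le\gamma\delta$. Then $S+u_1\subseteq B$, so
$$\max_{a\in A'}d(a+u_1,B)<\delta/2.$$
Repeating the step gives $u_j$ with $\|u_j\|\le2^{1-j}\gamma\delta$ such that $A'+u_1+\dots+u_j$ lies within $2^{-j}\delta$ of $B$. As $B$ is closed, $u:=\sum_ju_j$ satisfies (3.3) with $\Gamma=2\gamma$.

(e) We have $\widehat A=\widehat{A_0}$ and $B\ominus A=B\ominus A_0$. Moreover, $\lambda A_0+v\subseteq\widehat{A_0}$ implies $\lambda\widehat{A_0}+v\subseteq\widehat{A_0}$. □

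In particular, polytopes in $\ell^p$ and $L^p[0,1]$ are qi-regular.

**Lemma 3.4.** *Let $Y$ be a Banach space, and let $A+K$ be nonempty, closed, convex and different from $Y$. Then $A\not\subseteq A+\operatorname{qi}K$.*

*Proof.* By the Bishop–Phelps theorem [2], every nonempty closed convex proper subset of a Banach space has a support point. So some $y^*\ne0$ attains its minimum over $A+K$ at a point $a+k$, with $a\in A$ and $k\in K$. Then $y^*\in K^+$, and the minimum is also attained at $a$. Since $y^*$ is strictly positive on $\operatorname{qi}K$, we get $a\notin A+\operatorname{qi}K$. □

## 4. Set-valued Lagrange multiplier rules

### 4.1. The Primal-Dual Pair.

We add to (3.1) the hypotheses

$$\begin{cases}X\text{ is a topological vector space;}\\ Z\text{ is a separated locally convex space;}\\ C\subseteq Z\text{ is a pointed convex cone;}\\ F:X\to\mathcal P(Y)\text{ and }G:X\to\mathcal P(Z)\text{ have the same domain }D\neq\emptyset.\end{cases}\tag{4.1}$$

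Restricting $F$ and $G$ to $\operatorname{dom}F\cap\operatorname{dom}G$ changes neither the primal nor the dual problem. The proof in [7] uses (1.1) for the restricted $G$, and we read (1.1) in the same way.

A point $x$ is **feasible** if $0\in G(x)+C$. Put
$$\operatorname{epi}(F,G):=\{(x,y,z):y\in F(x)+K,\ z\in G(x)+C\}.$$
We call $(CP)$ **convex** if this set is convex. We call it **closed** if $X,Y,Z$ are Banach spaces and this set is closed.

Following [7], write $A\trianglelefteq B$ if $B\subseteq A+\operatorname{qi}K$. This relation is transitive. A member $A$ of a family $\mathcal S$ belongs to $\text{l-Min}_{\rm qi}\,\mathcal S$ if $B\in\mathcal S$ and $B\trianglelefteq A$ imply $A\trianglelefteq B$. Reversing the relation defines $\text{l-Max}_{\rm qi}\,\mathcal S$. A feasible point $\bar x$ is **qi-efficient** if $F(\bar x)\in\text{l-Min}_{\rm qi}\{F(x):x\text{ feasible}\}$.

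For $T\in\mathcal L(Z,Y)$ let
$$\mathcal S_T:=\{F(x)-Tz:x\in D,\ z\in G(x)+C\}.$$
The Lagrange dual problem of [7] is

$$(LCD)\qquad\text{l-Max}_{\rm qi}\bigcup_{T\in\mathcal L(Z,Y)}\text{l-Min}_{\rm qi}\,\mathcal S_T.$$

**Definition 4.1.** *Let $\bar x$ be feasible, let $\emptyset\ne A\subseteq F(\bar x)$, and let $T\in\mathcal L(Z,Y)$.*

(a) *$T$ is a **multiplier** at $\bar x$ if $F(\bar x)\in\text{l-Min}_{\rm qi}\,\mathcal S_T$.*

(b) *$A$ is **undominated** if no feasible $x$ satisfies $F(x)\trianglelefteq A$.*

(c) *$T$ **certifies** $A$ if no $H\in\mathcal S_T$ satisfies $H\trianglelefteq A$.*

If $T$ is a multiplier at $\bar x$, then $\bar x$ is qi-efficient, because $\mathcal S_T$ contains all feasible values. Moreover, $T$ is a qi-efficient solution of $(LCD)$ with the same value $F(\bar x)$ [7, Theorem 5.5]. Indeed, $F(\bar x)$ belongs to every $\mathcal S_{T'}$, so $F(\bar x)\trianglelefteq H\in\text{l-Min}_{\rm qi}\,\mathcal S_{T'}$ implies $H\trianglelefteq F(\bar x)$. Accordingly, **strong duality at $\bar x$** means that a multiplier at $\bar x$ exists.

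**Remark 4.2.** The following facts come directly from the definitions and transitivity.

(a) If $T$ certifies $A$, then $A$ is undominated and $T$ is a multiplier at $\bar x$.

(b) Suppose $F(\bar x)\not\subseteq F(\bar x)+\operatorname{qi}K$. Then $\bar x$ is qi-efficient exactly when $F(\bar x)$ is undominated, and $T$ is a multiplier exactly when it certifies $F(\bar x)$. By Lemma 3.4, this applies to closed convex problems whenever $F(\bar x)+K\ne Y$.

(c) If $F(\bar x)+K=Y$, then $F(\bar x)+\operatorname{qi}K=Y$, and every $T$ is a multiplier.

### 4.2. Problems in Locally Convex Spaces.

Let $(CP)$ be convex, let $\bar x$ be feasible, and let $\emptyset\ne A\subseteq F(\bar x)$. Write $\overline F(x):=\operatorname{cl}(F(x)+K)$ and define

$$E_A:=\{(y,z):A+y\subseteq\overline F(x)\text{ and }z\in G(x)+C\text{ for some }x\in D\}.$$

The maps $\overline F$ and $G(\cdot)+C$ have convex graphs, so $E_A$ is convex. Taking $x=\bar x$ shows that $K\times C\subseteq E_A$. Consider the condition

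$$(S_A)\qquad\text{some }(y^*,z^*)\in Y^*\times Z^*\text{ with }y^*\ne0\text{ is nonnegative on }E_A.$$

**Lemma 4.3.** (a) *If $A$ is qi-stable and $(S_A)$ holds, then $A$ is certified by an operator $T$ of rank at most one with $T(C)\subseteq-K$.*

(b) *If (1.1) and (3.2) hold and $(0,0)\notin\operatorname{qi}E_A$, then $(S_A)$ holds.*

*Proof.* (a) Since $K\times C\subseteq E_A$, we have $y^*\in K^+$ and $z^*\in C^+$. Choose $q\in\operatorname{qi}K$ with $\langle y^*,q\rangle=1$. As in [7], put $Tz:=-\langle z^*,z\rangle q$.

Suppose that $A\subseteq F(x)-Tz+\operatorname{qi}K$ with $z\in G(x)+C$, and let $B:=\overline F(x)-Tz$. For every $y\in B\ominus A$ we have $(y+Tz,z)\in E_A$, whence
$$\langle y^*,y\rangle=\langle y^*,y+Tz\rangle+\langle z^*,z\rangle\ge0.$$
By (2.1), this contradicts $0\in\operatorname{qi}(B\ominus A)$.

(b) By (2.1), some $(y^*,z^*)\ne(0,0)$ is nonnegative on $E_A$. Take $\lambda,v$ from (3.2) and put $\theta:=1/\lambda$. Let $x\in D$, $y\in F(x)$, $z\in G(x)+C$ and $x_\theta:=\theta\bar x+(1-\theta)x$. Since $\widehat A\subseteq\overline F(\bar x)$,
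$$A+\theta v+(1-\theta)y=\theta(\lambda A+v)+(1-\theta)y\subseteq\overline F(x_\theta).$$
Also $(1-\theta)z\in G(x_\theta)+C$. Therefore $(\theta v+(1-\theta)y,(1-\theta)z)\in E_A$.

If $y^*=0$, it follows that $z^*$ is nonnegative on $G(X)+C$. Then (1.1) gives $z^*=0$, a contradiction. □

**Theorem 4.4.** *Let $(CP)$ be convex and satisfy (1.1), and let $\bar x$ be feasible. Suppose that $(0,0)\notin\operatorname{qri}E_A$ for some qi-regular set $A\subseteq F(\bar x)$. Then there is a multiplier $T$ at $\bar x$ of rank at most one with $T(C)\subseteq-K$.*

*Proof.* Since $\operatorname{qi}E_A\subseteq\operatorname{qri}E_A$, this follows from Lemma 4.3 and Remark 4.2(a). □

For $A=\{\bar y\}$, the sets $E_A$ and $(F,G)(X)+K\times C-(\bar y,0)$ have the same closure. Thus [7, Theorem 5.7] is the singleton case of Theorem 4.4.

### 4.3. Closed Problems in Banach Spaces.

Now let $(CP)$ also be closed. Then $\overline F(x)=F(x)+K$, and the projection of $E_A$ onto $Y$ is
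$$\Pi_A:=\{y:A+y\subseteq F(x)+K\text{ for some }x\in D\}.$$
Let $M$ be the intersection of the unit ball of $X\times Y\times Z$ with the closed convex set
$$\{(x-\bar x,y,z):(x,a+y,z)\in\operatorname{epi}(F,G)\text{ for all }a\in A\},$$
which contains the origin. Denote by $P$ and $N$ the projections of $M$ onto $Y\times Z$ and $Y$. By convexity,

$$(K\cap U_Y)\times(C\cap U_Z)\subseteq P\subseteq E_A\subseteq\operatorname{cone}P,\qquad N\subseteq\Pi_A\subseteq\operatorname{cone}N.\tag{4.2}$$

We note that

$$(S_A)\text{ fails and }\operatorname{int}\Pi_A\ne\emptyset\ \Longrightarrow\ 0\in\operatorname{int}N.\tag{4.3}$$

Indeed, if $(S_A)$ fails, then testing pairs $(y^*,0)$ shows that $\operatorname{cone}N=\operatorname{cone}\Pi_A$ is dense. A dense convex set with an interior point is the whole space, so Lemma 2.2(a) applies.

The next result uses no constraint qualification.

**Theorem 4.5.** *Let $(CP)$ be closed and convex, let $Z$ be countably separated, let $\bar x$ be feasible, and let $\emptyset\ne A\subseteq F(\bar x)$ be undominated.*

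(a) *If $\operatorname{int}\Pi_A=\emptyset$, then a compact operator certifies $A$.*

(b) *If $A$ is qi-stable, then a compact operator certifies $A$ if and only if $(S_A)$ holds or $\operatorname{int}\Pi_A=\emptyset$.*

*In particular, suppose that $\bar x$ is qi-efficient and that $A=F(\bar x)$ is qi-stable with $A+K\ne Y$. Then the condition in (b) is necessary and sufficient for a compact multiplier at $\bar x$.*

*Proof.* (a) Fix $q\in\operatorname{qi}K$ with $\|q\|<1$. By (4.2), $\operatorname{cone}(N-q)$ contains the dense cone $\operatorname{cone}(K-q)$, while $\operatorname{int}N=\emptyset$. Apply Lemma 2.2(b) to the projection of $M-(0,q,0)$ onto $Y$. We obtain a weak\* null sequence $(g_n)$ in $Y^*$ with $\|g_n\|=1$ and
$$\sigma_N(g_n)=\sigma_{N-q}(g_n)+\langle g_n,q\rangle\to0.$$
Passing to a subsequence, we can choose $y_n\in U_Y$ inductively so that

$$\langle g_n,y_n\rangle\ge\frac12,\qquad\sigma_N(g_n)+\sum_{m<n}|\langle g_n,y_m\rangle|\le\frac1{n\cdot n!}.\tag{4.4}$$

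Let $(z_j^*)\subseteq U_{Z^*}$ separate the points of $Z$. Let $(c_n)$ be a listing of the functionals $\pm z_j^*$ in which each occurs infinitely often. Define
$$Tz:=\sum_{m=1}^\infty\frac{\langle c_m,z\rangle}{m!}\,y_m.$$
The series converges in operator norm, so $T$ is compact. From (4.4) and $n!\sum_{m>n}1/m!\le1/n$ we get
$$\big|\,n!\langle g_n,Tz\rangle-\langle c_n,z\rangle\langle g_n,y_n\rangle\big|\le\frac{2\|z\|}{n}.$$
Hence $\limsup_nn!\langle g_n,Tz\rangle>0$ for every $z\ne0$. On the other hand, (4.4) gives $\limsup_nn!\langle g_n,y\rangle\le0$ for every $y\in\operatorname{cone}N$. By (4.2), $Tz\in\Pi_A$ is therefore possible only for $z=0$.

Suppose that $A\subseteq F(x)-Tz+\operatorname{qi}K$ with $z\in G(x)+C$. Then $Tz\in\Pi_A$, so $z=0$ and $x$ is feasible. This is impossible because $A$ is undominated.

(b) Sufficiency follows from (a) and Lemma 4.3(a). For necessity, let a compact operator $T$ certify $A$, and suppose that both conditions fail. By (4.3), $\delta U_Y\subseteq N$ for some $\delta>0$. Put
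$$N_T:=\{y-Tz:(y,z)\in P\}.$$
If some $y^*\ne0$ were nonnegative on $N_T$, then $(y^*,-T^*y^*)$ would satisfy $(S_A)$. Thus $0\in\operatorname{qi}N_T$.

If $y-Tz\in-\operatorname{qi}K$ with $(y,z)\in P$, then for some $x$ with $z\in G(x)+C$ we have
$$A\subseteq F(x)+K-y\subseteq F(x)-Tz+\operatorname{qi}K.$$
This is excluded, since $T$ certifies $A$. Hence $N_T$ misses $-\operatorname{qi}K$, and so $0\notin\operatorname{int}N_T$.

Let $(g_n)$ be given by Lemma 2.2(b) for $N_T$. A bounded weak\* null sequence tends to zero uniformly on the relatively compact set $T(U_Z)$. Therefore
$$\delta\le\sigma_N(g_n)\le\sigma_{N_T}(g_n)+\sigma_{T(U_Z)}(g_n)\to0,$$
a contradiction. The final assertion follows from Remark 4.2(b). □

We now prove the **strong duality theorem** without a separation hypothesis.

**Theorem 4.6.** *Let $(CP)$ be closed and convex and satisfy (1.1). Assume that $C$ is SNC, and that $Z$ is countably separated or $\operatorname{int}K\neq\emptyset$. Let $\bar x$ be feasible.*

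(a) *Every undominated qi-regular set $A\subseteq F(\bar x)$ is certified by a compact operator.*

(b) *If $F(\bar x)$ is qi-regular, then $\bar x$ is qi-efficient if and only if there is a compact multiplier at $\bar x$. This multiplier is a qi-efficient solution of $(LCD)$ with value $F(\bar x)$.*

*Proof.* (a) By Lemma 4.3(a) we may assume that $(S_A)$ fails. Lemma 4.3(b) and (4.2) then give $(0,0)\in\operatorname{qi}P$. As $A$ is undominated, $P$ misses $(-\operatorname{qi}K)\times\{0\}$, so $(0,0)\notin\operatorname{int}P$. Lemma 2.2(b) yields a weak\* null sequence $(g_n,h_n)$ in $Y^*\times Z^*$ with
$$\|g_n\|+\|h_n\|=1,\qquad\varepsilon_n:=\sigma_P(g_n,h_n)\to0.$$

By (4.2), $h_n\le\varepsilon_n\|\cdot\|$ on $C$. The Hahn–Banach sandwich theorem gives $p_n\in Z^*$ with $\|p_n\|\le\varepsilon_n$ and $p_n\ge h_n$ on $C$. The sequence $(p_n-h_n)$ lies in $C^+$ and is weak\* null, so it is norm null. Consequently $\|h_n\|\to0$ and $\|g_n\|\to1$, while
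$$\sigma_N(g_n)\le\varepsilon_n+\|h_n\|\to0.$$

Thus $0\notin\operatorname{int}N$, and (4.3) gives $\operatorname{int}\Pi_A=\emptyset$. Since $K\subseteq\Pi_A$, we have $\operatorname{int}K=\emptyset$. So $Z$ is countably separated, and Theorem 4.5(a) applies.

(b) Combine (a) with Remark 4.2. □

**Remark 4.7.** Compared with [7, Theorem 5.7], Theorem 4.6(b) replaces (1.2) by qi-efficiency, which is necessary for the conclusion. In return it assumes closedness, regularity of the value and conditions on $(Z,C)$. Section 5 shows that none of these can be omitted. We do not claim that the operator from Theorem 4.5(a) satisfies $T(C)\subseteq-K$; the problem $(LCD)$ imposes no sign condition.

**Remark 4.8.** For $Y=\mathbb R$, condition $(S_A)$ is the familiar nonvertical supporting hyperplane condition; see [4] and [16]. For $e\in\operatorname{int}K$, the sup-inf scalarization used in [5] amounts to examining $(F(x)+K)\ominus F(\bar x)$ along the line $\mathbb Re$. The set $E_A$ keeps all directions of this difference. We claim no novelty for compact values when both cones have interior points, a setting close to [1], [5] and [10].

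## 5. Necessity of the hypotheses

In this section

$$\begin{cases}Y\text{ and }Z\ne\{0\}\text{ are Banach spaces;}\\ K\text{ and }C\text{ are as in (3.1) and (4.1), and are closed.}\end{cases}\tag{5.1}$$

In each construction $F$ and $G$ are empty outside the indicated set $D$, the reference point is $\bar x=0$, and $q$ denotes a point of $\operatorname{qi}K$.

**Theorem 5.1.** *Let $A\subseteq Y$ be nonempty, with $A+K$ closed and convex. If $A$ is not qi-regular, then some closed convex problem with $0\in\operatorname{int}(G(X)+C)$ has a qi-efficient solution with value $A$ at which no multiplier exists.*

*Consequently, if $Z$ is countably separated and $C$ is SNC, then $A$ is qi-regular if and only if strong duality holds at every qi-efficient solution with value $A$ of every closed convex problem satisfying (1.1).*

*Proof.* A set with $A+K=Y$ is qi-regular. So $\widehat A=A+K\ne Y$, and Lemma 3.4 and Remark 4.2(b) apply. Choose $h\in C^+$ and $z_1\in Z$ with $\langle h,z_1\rangle=1$. We take
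$$X:=Z\times\mathbb R\times Y,\qquad G(z,\theta,u):=\{z\}.$$
Every feasible point then satisfies $\langle h,z\rangle\le0$. Let $T\in\mathcal L(Z,Y)$ be arbitrary and put $w:=Tz_1$.

*Case 1: (3.2) fails.* Define
$$D:=\{(z,\theta,u):0\le\theta\le\tfrac12,\ \|u\|^2\le\theta+\langle h,z\rangle\},\qquad F(z,\theta,u):=(1-\theta)A+u.$$
The problem is closed and convex, because $y\in F(z,\theta,u)+K$ means $(y-u)/(1-\theta)\in\widehat A$. Also $G(X)=\{z:\langle h,z\rangle\ge-\frac12\}$ is a neighbourhood of $0$.

Let a feasible point satisfy $A\subseteq(1-\theta)A+u+\operatorname{qi}K$. The failure of (3.2) forces $\theta=0$, and then $u=0$. This contradicts Lemma 3.4, so $\bar x$ is qi-efficient.

For small $t>0$ the point $x:=(tz_1,0,t(w-q))$ lies in $D$, and
$$F(x)-T(tz_1)=A-tq\trianglelefteq A.$$
Hence $T$ is not a multiplier.

*Case 2: $A$ is not qi-stable.* There are a closed convex set $B=B+K$ with $A\subseteq B+\operatorname{qi}K$, and $y^*\neq0$ nonnegative on $B\ominus A$. Since $K\subseteq B\ominus A$, we have $y^*\in K^+$.

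We may replace $B$ by $\{y\in B:d(y,\widehat A)\le1\}$. Indeed, if $a=b+k$ with $a\in A$, $b\in B$ and $k\in\operatorname{qi}K$, then $a-tk$ belongs to this smaller set for small $t>0$. The other properties are clearly preserved.

For $\theta\in[0,1]$ put $B_\theta:=\operatorname{cl}((1-\theta)\widehat A+\theta B)$. Then $\widehat A=B_0\subseteq B_\theta=B_\theta+K\subseteq B$. The map $\theta\mapsto B_\theta$ has a convex graph. It has closed values and is Lipschitz for the Hausdorff distance, so its graph is also closed. Writing $a=(1-\theta)a+\theta b+\theta k$ shows that $B_\theta\trianglelefteq A$ for $\theta>0$.

Let $D$ be the closed convex set of all $(z,\theta,u)$ with $0\le\theta\le1$ and

$$\langle y^*,u\rangle+\langle h,z\rangle\ge\big(\max\{0,\ \theta+\|u\|^2-\langle h,z\rangle\}\big)^2.\tag{5.2}$$

Put $F(z,\theta,u):=B_\theta+u$ for $\theta>0$, and $F(z,0,u):=A+u$. In both cases $F(z,\theta,u)+K=B_\theta+u$, so the problem is closed and convex. For small $t>0$, inequality (5.2) is strict at $(0,0,tq)$. Hence $0\in\operatorname{int}G(X)$.

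Let a feasible point satisfy $F(z,\theta,u)\trianglelefteq A$. Then $-u\in B\ominus A$, so $\langle y^*,u\rangle\le0$. Now (5.2) gives $\theta+\|u\|^2\le\langle h,z\rangle\le0$. Thus $\theta=0$ and $u=0$, contrary to Lemma 3.4. So $\bar x$ is qi-efficient.

If $\langle y^*,w\rangle\ge-1$, then $x:=(tz_1,t/2,tw)$ lies in $D$ for small $t>0$, and
$$F(x)-T(tz_1)=B_{t/2}\trianglelefteq A.$$
If $\langle y^*,w\rangle<-1$, rescale $q$ so that $\langle y^*,w+q\rangle<-1$, and let $x:=(-tz_1,0,-t(w+q))$. The left side of (5.2) is then a positive multiple of $t$, and the right side is $O(t^2)$. So $x\in D$ for small $t>0$, and
$$F(x)-T(-tz_1)=A-tq\trianglelefteq A.$$
In either case $T$ is not a multiplier. The final assertion now follows from Theorem 4.6. □

**Theorem 5.2.** *Assume (5.1), with $Z$ separable. The following statements are equivalent:*

(a) *In every closed convex problem satisfying (1.1), strong duality holds at every qi-efficient solution with compact value.*

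(b) *$Y$ has property $(W)$ and $C$ is SNC.*

*Proof.* Statement (b) implies (a) by Proposition 3.3(d) and Theorem 4.6.

Suppose that $(W)$ fails. Let $A$ be the closed convex hull of a compact set with no lower bound. Then $A$ is compact, $A+K$ is closed and convex, and (3.2) fails by Proposition 3.2. Theorem 5.1 shows that (a) is false.

Suppose that $C$ is not SNC, and let $(z_j)$ be dense in $Z$. After normalizing and passing to a subsequence, we find $h_n\in C^+$ with $\|h_n\|=1$ and $|\langle h_n,z_j\rangle|\le1/n$ for $j\le n$. Put
$$R:=\{z:\langle h_n,z\rangle\ge-1/n\text{ for all }n\}.$$
This set is closed and convex, and $R+C=R$. Its cone contains every $z_j$, so $0\in\operatorname{qi}R$. By the uniform boundedness principle there is $d\in Z$ with $\sup_nn\langle h_n,d\rangle=+\infty$. Hence $-sd\notin R$ for all $s>0$.

On $D:=\{(e,s,u)\in Z\times\mathbb R\times Y:e\in R,\ \|u\|^2\le s\}$ define
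$$F(e,s,u):=\{u\},\qquad G(e,s,u):=\{e+sd\}.$$
This problem is closed and convex, and it satisfies (1.1) because $R\subseteq G(X)$. Feasibility gives $-sd\in R$, so $s=0$ and $u=0$. Thus $\bar x$ is qi-efficient.

For any $T$ and small $t>0$, the point $x:=(0,t,t(Td-q))$ lies in $D$, and $F(x)-T(td)=\{-tq\}$. By Remark 4.2(b), no multiplier exists. □

In particular, for $Y=\ell^2$ strong duality can fail with compact convex values, a single inequality constraint and a Slater point. For $Y=c_0$ this cannot happen in a closed convex problem.

The next result shows that countable separation cannot be omitted from Theorem 4.6, and that operators of finite rank do not suffice there.

**Proposition 5.3.** *Assume (5.1), with $\operatorname{int}K=\emptyset$ and $\operatorname{int}C\ne\emptyset$. There is a closed convex single-valued problem with a Slater point and a qi-efficient solution at which every multiplier is injective. If $Y$ is separable, a multiplier can therefore exist there only when $Z$ is countably separated.*

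*Proof.* There is $p\notin\mathbb Rq-K$. Otherwise $\operatorname{cone}(K-q)=Y$, and Lemma 2.2(a), applied to $(K-q)\cap U_Y$, would give $q\in\operatorname{int}K$.

Since $C$ is closed and pointed, $C^+$ separates the points of $Z$. Well-order $C^+$. Let $\Lambda$ consist of those $z\ne0$ for which the first functional not vanishing at $z$ is positive at $z$. Then
$$\Lambda\cup(-\Lambda)=Z\setminus\{0\},\qquad\Lambda\cap(-C)=\emptyset.$$
A nonempty convergent sum of elements of $\Lambda$ belongs to $\Lambda$: consider the first functional that does not vanish on all the terms.

Let $I$ be the set of unit vectors in $\Lambda$, and fix $c\in\operatorname{int}C$. On $D:=\ell^1_+(I)\times\mathbb R_+\subseteq\ell^1(I)\times\mathbb R$ put
$$F(\xi,t):=\Big\{tp-\sum_{d\in I}\xi_d\,q\Big\},\qquad G(\xi,t):=\Big\{\sum_{d\in I}\xi_d\,d-tc\Big\}.$$
The problem is closed and convex, and $(0,1)$ is a Slater point.

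If a feasible value lies in $-\operatorname{qi}K$, then $t=0$ by the choice of $p$. Hence $\sum_d\xi_dd\in-C$, which forces $\xi=0$. Since $0\notin\operatorname{qi}K$, this is a contradiction, and $\bar x$ is qi-efficient.

If $T$ is not injective, then $Td=0$ for some $d\in I$. The corresponding unit vector of $\ell^1(I)$, with $t=0$, gives $\{-q\}\in\mathcal S_T$. So $T$ is not a multiplier. Finally, an injective $T$ pulls a separating sequence in $Y^*$ back to one in $Z^*$. □

**Remark 5.4.** Closedness cannot be omitted either. Take $Y=c_0$ and $Z=\mathbb R$ with their usual cones. Let $\varphi(y)\in[-\infty,\infty]$ be the limit of $(ny_n)$ along a free ultrafilter. In $X=c_0\times\mathbb R$ consider the convex cone
$$D:=\{(y,z):\varphi(y)+z>0\}\cup\{(y,z):\varphi(y)+z=0,\ z<0\}\cup\{(0,0)\},$$
and put $F(y,z):=\{y\}$ and $G(y,z):=\{z\}$. Then $G(X)=\mathbb R$. No feasible value lies in $-\operatorname{qi}K$, so $\bar x$ is qi-efficient.

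Let $q:=(n^{-2})$ and $w:=T(1)$. If $\varphi(w)>-1$, then $(w-q,1)\in D$. Otherwise $(-w-q,-1)\in D$. In both cases $\{-q\}\in\mathcal S_T$, so no $T$ is a multiplier.

## 6. An application to a set-valued optimization problem in $c_0$

Take $X:=\mathbb R^5$, $Y:=c_0$ and $Z:=\mathbb R$, with the usual cones. Here $\operatorname{int}K=\emptyset$, and $\operatorname{qi}K$ consists of the strictly positive null sequences. Define $p,r\in c_0$ by $p_n:=1/n$ and $r_n:=1/n^2$ for $n\ge3$, the first two coordinates being zero. On
$$D:=\{x=(x_1,x_2,x_3,s,t):t\ge0,\ x_1+x_2\le1+x_3\}$$
put
$$F(x):=\{\alpha e_1+\beta e_2+tp-sr:\alpha\ge x_1,\ \beta\ge x_2,\ \alpha+\beta=1+x_3\},$$
$$G(x):=\{-x_1-x_2-x_3-t\}.$$

The set $F(x)+K$ is described by
$$y_1\ge x_1,\qquad y_2\ge x_2,\qquad y_1+y_2\ge1+x_3,\qquad y_n\ge\frac tn-\frac s{n^2}\quad(n\ge3).$$
So the problem is closed and convex. It satisfies (1.1), since $G(X)=\mathbb R$. The value $A:=F(0)$ is the segment $[e_1,e_2]$.

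If $F(x)\trianglelefteq A$, then $x_1,x_2,x_3<0$ and $t/n<s/n^2$ for all $n\ge3$. Hence $t=0$, and $x$ is infeasible. Thus $\bar x=0$ is qi-efficient, and Proposition 3.3(d) and Theorem 4.6 give strong duality at $\bar x$.

One multiplier is $Tz:=-zp$. Indeed, $F(x)-Tz\trianglelefteq A$ forces $x_1,x_2,x_3<0$ and $t+z\le0$, whereas $z\in G(x)+C$ gives $t+z\ge-x_1-x_2-x_3>0$.

We next check that (1.2) fails. Let $\bar y=ae_1+(1-a)e_2$ with $0<a\le1$, and put $\varepsilon:=2a/5$. The point $x:=(2\varepsilon,-\varepsilon,-\varepsilon,1,0)$ is feasible, and
$$\bar y-\tfrac\varepsilon2(e_1+e_2)-r\in F(x)\cap(\bar y-\operatorname{qi}K).$$
The case $a=0$ is symmetric to $a=1$. So no singleton in $A$ is undominated. By Lemma 4.3 and Remark 4.2(a), condition (1.2) fails for every $\bar y\in A$.

Even $(S_A)$ fails. The points $(0,0,0,1,0)$ and $(-1,-1,-2,0,4)$ of $D$ show that $E_A$ contains $(-r,0)$ and $(4p-e_1-e_2,0)$. If $(y^*,z^*)$ is nonnegative on $E_A$, then $y^*\in\ell^1_+$. The first point gives $y_n^*=0$ for $n\ge3$, and the second then gives $y_1^*=y_2^*=0$.

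Thus strong duality holds at $\bar x$, although $\bar x$ is not a solution for the vector criterion and $E_A$ has no supporting functional at the origin with $y^*\neq0$.
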